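\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Quasi-Polynomial Local Computation of Equilibrium and Risk
in Monotone Nonexpansive Economic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many local queries are needed to evaluate equilibrium and risk
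in a network where each node applies a nondecreasing response to a weighted
sum of neighboring states. Solving the recursion on a neighborhood, or by
nested simulation, has a cost exponential in the recursion depth. We show
that this cost can be avoided. Suppose that states are bounded by one, that
the nonnegative weights in each row sum to at most one, and that responses
are $(1-1/H)$-Lipschitz with $H\ge2$. Then the equilibrium state of any node
can be estimated with root mean squared error $\delta$ from
$(H/\delta)^{O(\log^2H)}$ response evaluations and neighbor samples,
whatever the size, degrees, and cycle structure of the network. For
$1$-Lipschitz responses the same bound holds for the depth-$k$ iterate,
with $k$ in place of $H$. For every Lipschitz constant above one, the
worst-case cost is exponential in $k$. The upper bounds extend to
cross-sectional conditional value-at-risk. With errors weighted by bank
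size, they also extend to Eisenberg--Noe systems without any balance
condition, provided that all banks owe a fixed share of their liabilities
to outside creditors, or that all hold a fixed share in cash. A further
consequence is a quasi-polynomial simulation algorithm for optimal stopping
and Dynkin games with bounded payoffs. The proof rests on a pathwise form
of the equilibrium equation whose condition number is $O(\log H)$.
\end{abstract}

\section{Introduction}

In many models of production, payments, and strategic interaction, the
state of a node is an increasing function of a weighted sum of the states
of its counterparties. When the influence of distant nodes fades, the
equilibrium at a node is almost determined by a neighborhood of bounded
depth. \citet{AW} use this fact to prove that equilibrium distributions and
their risk values converge under local weak convergence. They propose local
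calculations as a substitute for solving the whole network.

A neighborhood of bounded depth can still be enormous. If responses have
Lipschitz constant $L<1$, shocks travel for about $H=1/(1-L)$ steps, and
accuracy $\delta$ calls for a depth $k$ of order $H\log(1/\delta)$. With
$d$ counterparties per node, the neighborhood has about $d^k$ vertices. The
production experiment of \citet{AW} has $d=8$ and $k=32$. It is feasible
because the limit is a branching process with finitely many types, so that
simulated values can be pooled by type. A given network offers no such
pooling. Sampling a few neighbors of each node does not remove the
difficulty either. One sample per node gives a bias when responses are
nonlinear, and two samples per node already give $2^k$ vertices.

We are therefore led to ask:
\emph{can an equilibrium that is determined locally also be computed
locally, at a cost that is not exponential in the distance over which
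shocks travel?}

We prove that it can, whenever responses are monotone and do not amplify
their inputs. The algorithm follows a single random chain of counterparties
and solves the nonlinear recursion exactly along it. At each step it
subtracts a correction for having sampled one neighbor instead of averaging
over all of them. The right correction solves a fixed-point problem, and
our main observation is that this problem is very well conditioned. The
error can be reduced by a constant factor with $O(\log H)$ levels of nested
simulation, where the original recursion needs order $H$ levels.

\subsection{Related Literature}

We use the interaction model of \citet{AOT}, in the contractive and
monotone nonexpansive regimes of \citet{AW}. Their approximation bounds
control the truncation of the recursion and exclude simulation error. They
leave open the joint choice of depth and simulation budget. Their treatment
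of the clearing model of \citet{EN} also requires that no bank's interbank
claims exceed its total liabilities. Other local approximations under
contraction appear in \citet{FLO} and \citet{NT}. Pooling of simulated
values on branching processes is the population dynamics algorithm, analyzed
by \citet{OC}. For linear responses, one coordinate of the equilibrium is
an expectation over a random walk and can be estimated at polynomial cost;
see \citet{FL} and \citet{AKP}. \citet{ZPA} use local sampling to compute
network interventions.

For nonlinear responses, the equilibrium is a repeatedly nested
expectation. The random trees of \citet{BG} and \citet{KMN} have a cost
that is independent of the number of states but exponential in the depth.
\citet{KMN} show that this is unavoidable for general Markov decision
problems. Multilevel Monte Carlo \citep{Giles} and multilevel Picard
iteration \citep{HJKNW} greatly improve the dependence on the accuracy.
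\citet{SW} obtain a cost close to $\delta^{-2}$ at each fixed depth, with
constants that grow at least exponentially in the depth. \citet{BJKK}
obtain a cost polynomial in $1/\delta$ for discounted Bellman equations.
Their scheme has one nested level per Picard step, so the degree of the
polynomial grows at least linearly in $H$. For the equations considered
here, we reduce this degree to $O(\log^2H)$.

The closest result that avoids an exponential dependence on the depth
concerns optimal stopping, where the responses are $z\mapsto\max\{g,z\}$.
\citet{GC} give an algorithm that is polynomial in the horizon $k$ at each
fixed accuracy, with degree of order $1/\delta$. \citet{CCG} run gradient
methods recursively through a simulator for stochastic packing, again at a
cost exponential in a power of $1/\delta$. For optimal stopping, our bound
is smaller than that of \citet{GC} once $1/\delta$ is large compared with
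$\log^2k$. At $\delta=1/k$, the earlier guarantees known to us are all
exponential in a power of $k$, and ours is $\exp(O(\log^3k))$. For general
monotone responses we know of no earlier bound that is subexponential in
the depth, even at constant accuracy.

Several ingredients of the proof are known. Pathwise recursions with a
martingale correction come from the duality of \citet{Rogers} and
\citet{HK}, which \citet{BSZ} extend to backward stochastic equations.
\citet{CG} and \citet{BGS} iterate this construction for convex problems
and reach the solution after at most as many rounds as there are time
steps. We use the extragradient method of \citet{Kor} with its standard
linear convergence argument \citep{Tseng}, and we implement it by
multilevel sampling. The new ingredient is the pair of estimates in
Proposition~\ref{prop:key}(ii)--(iii). The first is a pathwise analogue of
the energy estimate for backward equations \citep{PP}. The second uses the
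dyadic splitting of Rademacher and Menshov, and is related to variational
bounds for martingale paraproducts \citep{KZ}.

\subsection{Primary Contributions}

Our main result, Theorem~\ref{thm:main}, estimates one equilibrium
coordinate at cost $(H/\delta)^{O(\log^2H)}$. It assumes monotone
contractive responses, row sums at most one, and states bounded by one. It
requires no convexity or smoothness, no degree bound, and no random graph
model. Theorem~\ref{thm:depth} gives the corresponding bound for the
depth-$k$ iterate of a nonexpansive recursion. Both results yield estimates
of the cross-sectional loss distribution and of its conditional
value-at-risk (CVaR).

We then replace the bound on row sums by a contraction condition on
size-weighted column sums, which is the condition that payment systems
naturally satisfy. Theorem~\ref{thm:column} gives the same bound on the
expected cost, for an error averaged over nodes. It applies to
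Eisenberg--Noe networks with arbitrary imbalances between claims and
liabilities, given a uniform lower bound on outside liabilities or on cash.

Finally, we show that Lipschitz constant one is the threshold. For
$\lambda$-Lipschitz responses with $1<\lambda\le2$, the worst-case cost of
depth $k$ at constant accuracy lies between $\lambda^{(k-1)/3}/6$ and
$(k\lambda^k)^{O(\log^2k)}$. The cost is thus governed by the total
amplification $\lambda^k$, and not by the size of the neighborhood. We do
not determine whether a fully polynomial bound holds for $\lambda=1$.

\smallskip
Section~\ref{sec:model} presents the model and three examples, and
Section~\ref{sec:queries} defines local algorithms.
Section~\ref{sec:main} proves the equilibrium and risk bounds.
Section~\ref{sec:further} treats unbalanced networks and amplifying
responses. Section~\ref{sec:conclusion} lists open questions.

\section{Model and Examples}
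\label{sec:model}

Let $V$ be a finite or countable set of vertices. The weights $W_{ij}\ge0$
have finite row sums $w_i:=\sum_jW_{ij}$. Vertex $i$ has a shock
$\epsilon_i\in\R$ and a nondecreasing response $f_i:\R\to\R$. All of these
are fixed, and the only randomness is that of the algorithm. An equilibrium
is a bounded solution of
\begin{equation}\label{eq:model}
x_i^\star=f_i\Bigl(\sum_jW_{ij}x_j^\star+\epsilon_i\Bigr),\qquad i\in V.
\end{equation}
Given an initial vector $x^0$, the iterates are
$x_i^{k+1}=f_i(\sum_jW_{ij}x_j^k+\epsilon_i)$.

\begin{example}[Production and games with capacity constraints]
Let $w_i\le1$ and $f_i(z)=\min\{1,\max\{0,\alpha_iz\}\}$, with
$0\le\alpha_i\le L<1$. These are the best responses in a quadratic game
with complementarities and actions in $[0,1]$. They also describe a linear
production model with a floor and a capacity limit. The responses are
contractive, but in general they are neither convex nor concave.
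\end{example}

\begin{example}[Eisenberg--Noe clearing]\label{ex:EN}
There are finitely many banks. Bank $i$ has cash $e_i\ge0$, owes
$\bar p_{ij}\ge0$ to bank $j$, and owes $\bar p_{i0}\ge0$ to outside
creditors. Its total liability is
$\bar p_i=\bar p_{i0}+\sum_j\bar p_{ij}>0$. The repayment fractions solve
\eqref{eq:model} with
\[
W_{ij}=\bar p_{ji}/\bar p_i,\qquad \epsilon_i=e_i/\bar p_i,\qquad
f_i(z)=\min\{1,\max\{0,z\}\}.
\]
The row sums can be arbitrarily large. However, the size weights
$\mu_i:=\bar p_i/\sum_j\bar p_j$ always satisfy
\begin{equation}\label{eq:ENcolumn}
\sum_i\mu_iW_{ij}=\Bigl(1-\frac{\bar p_{j0}}{\bar p_j}\Bigr)\mu_j .
\end{equation}
\end{example}

\begin{example}[Optimal stopping and Dynkin games]\label{ex:stop}
Let the vertices be the histories of a stochastic process with horizon $k$,
and let $W$ be the law of the next history, with terminal histories
absorbing. Take zero shocks and let $x^0\in[0,1]^V$ equal the payoff at
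terminal histories. For payoffs $0\le g_i\le\bar g_i\le1$, put
$f_i(z)=\min\{\bar g_i,\max\{g_i,z\}\}$. By backward induction, $x^k$ at
the initial history is the value of the zero-sum stopping game with these
payoffs. The choice $\bar g\equiv1$ gives optimal stopping.
\end{example}

\section{Local Queries and Cost}
\label{sec:queries}

Set $P_{ij}:=W_{ij}/w_i$, with $P_{ii}:=1$ when $w_i=0$, and
$F_i(z):=f_i(w_iz+\epsilon_i)$. Then $P$ is a Markov kernel, and
\eqref{eq:model} becomes
\begin{equation}\label{eq:reduced}
x^\star(v)=F_v\bigl(Px^\star(v)\bigr),\qquad v\in V.
\end{equation}

\begin{definition}[Local algorithm]
A local algorithm starts at a given vertex. At any vertex $i$ that it has
reached, it may make the following queries:
\begin{enumerate}[label=(\roman*),nosep]
\item read $w_i$ or the initial value $x_i^0$;
\item evaluate $z\mapsto f_i(z+\epsilon_i)$ at a point of its choice;
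\item draw a vertex from $P(i,\cdot)$, using fresh randomness.
\end{enumerate}
Its \emph{cost} is the total number of queries, elementary operations on
real numbers, and draws of uniform random variables.
\end{definition}

If out-degrees are at most $d$, a query of type (iii) can be answered by
reading $d$ weights. Theorems~\ref{thm:main} and~\ref{thm:depth} use only
the form \eqref{eq:reduced}. They hold, with the same proofs, for a Markov
kernel $P$ on a standard Borel space and jointly measurable $F_v(z)$.

Throughout, $\log$ is the logarithm to base two, $C$ is a universal
constant whose value may change, and $\|\cdot\|_2$ is the $L^2$ norm of a
random variable. An algorithm is given the numerical parameters that appear
in its guarantee.

\section{Equilibrium and Risk Estimation}
\label{sec:main}

The first theorem covers the contractive regime, in which a bounded
equilibrium is unique.

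\begin{theorem}[Contractive responses]\label{thm:main}
Let $H\ge2$ and $L=1-1/H$. Assume:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item \textbf{Monotone contraction.} For every $i$, we have $w_i\le1$, and
$f_i$ is nondecreasing and $L$-Lipschitz.
\item \textbf{Bounded states.} There is an equilibrium with
$\|x^\star\|_\infty\le1$.
\end{enumerate}
For every $\delta\in(0,1/2]$, there is a local algorithm that, started at
any vertex $i$, returns $\widehat x_i$ with
$\|\widehat x_i-x_i^\star\|_2\le\delta$ at cost at most
\[
(H/\delta)^{C\log^2H}.
\]
\end{theorem}

Without contraction, equilibria need not be unique, and the basic local
quantity is the depth-$k$ iterate. The nonexpansive regime is the case
$\lambda=1$ of the next theorem.

\begin{theorem}[Finite-depth recursion]\label{thm:depth}
Let $k\ge2$ and $\lambda\ge1$. Assume:
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item \textbf{Monotone Lipschitz responses.} For every $i$, we have
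$w_i\le1$, and $f_i$ is nondecreasing and $\lambda$-Lipschitz.
\item \textbf{Bounded iterates.} $\|x^t\|_\infty\le1$ for $0\le t\le k$.
\end{enumerate}
For every $\delta\in(0,1/2]$, there is a local algorithm that, started at
any vertex $i$, returns $\widehat x_i$ with
$\|\widehat x_i-x_i^k\|_2\le\delta$ at cost at most
\[
(k\lambda^k/\delta)^{C\log^2k}.
\]
\end{theorem}

\begin{remark}[Scope]
If states are bounded by $B\ge1$, rescaling replaces $\delta$ by
$\delta/B$ in the cost. In particular, Theorem~\ref{thm:main} covers the
contractive model of \citet{AW} with bounded shocks. In
Example~\ref{ex:stop}, Theorem~\ref{thm:depth} estimates the value of the
stopping problem or game with $(k/\delta)^{C\log^2k}$ calls to a simulator
of the next step. The process need not be Markov, and its dimension does
not affect the number of calls.
\end{remark}

The proof has three steps. We first rewrite \eqref{eq:reduced} as an
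equation $Ah=0$, where $A$ can be evaluated along random paths and has
condition number $O(\log H)$. We then solve this equation by an iteration
with few steps. Finally, we implement each step by sampling, which
multiplies the cost by a power of $H$. Until the end of the proof of
Theorem~\ref{thm:main}, we assume (A1)--(A2) and write $x=x^\star$. Each
$F_v$ is then nondecreasing and $L$-Lipschitz, and $|F_v(0)|\le2$ by
\eqref{eq:reduced}.

\subsection{Pathwise Recursion and Conditioning}

Let $(X_t)_{t\ge0}$ be the Markov chain with kernel $P$, with natural
filtration $(\mathcal F_t)$. Write $\E_v$ for expectation when $X_0=v$.
For a bounded function $h$ on $V$, the variables
\[
D_t^h:=h(X_{t+1})-Ph(X_t),\qquad t\ge0,
\]
are martingale differences. Along each path, consider the recursion
\begin{equation}\label{eq:path}
\theta_t^h=F_{X_t}\bigl(\theta_{t+1}^h-D_t^h\bigr),\qquad t\ge0.
\end{equation}
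The right side defines an $L$-contraction on bounded sequences. Hence
\eqref{eq:path} has a unique bounded solution, and
$|\theta_t^h|\le2H(1+\|h\|_\infty)$. Define
\[
\Phi h(v):=\E_v[\theta_0^h],\qquad Ah:=h-\Phi h.
\]
By uniqueness, $\theta_t^h$ is the value of $\theta_0^h$ on the path shifted
by $t$ steps. The Markov property therefore gives
\begin{equation}\label{eq:markov}
\E_v[\theta_t^h\mid\mathcal F_t]=\Phi h(X_t).
\end{equation}
For $h=x$, the correction removes the sampling error completely. Indeed,
$x(X_{t+1})-D_t^x=Px(X_t)$, so $\theta_t^x=x(X_t)$ on every path. In
particular, $Ax=0$.

We measure a function by the martingale that it generates. Set
\[
\langle g,h\rangle_v:=\E_v\sum_{t\ge0}L^tD_t^gD_t^h,\qquad
\|h\|_v:=\langle h,h\rangle_v^{1/2},\qquad [h]:=\sup_v\|h\|_v .
\]
Each form $\langle\cdot,\cdot\rangle_v$ is positive semidefinite. Since
$\E_v[(D_t^h)^2]\le\|h\|_\infty^2$, we have
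\begin{equation}\label{eq:compare}
[h]\le\sqrt H\,\|h\|_\infty .
\end{equation}
Put
\[
\Lambda:=6\lceil\log H\rceil+19 .
\]

The solution of \eqref{eq:path} depends on the whole future of the path,
and so do the slopes of the responses along it. The next lemma bounds the
effect of this anticipation.

\begin{lemma}[Anticipating nonnegative weights]\label{lem:dyadic}
Let $(a_t)_{t\ge0}$ and $(b_t)_{t\ge0}$ be martingale difference sequences,
bounded in absolute value by a constant multiple of $L^{t/2}$. Write
$\|a\|^2=\sum_t\E[a_t^2]$, and likewise for $b$. For arbitrary random
variables $r_1,r_2,\ldots$ with values in $[0,\sqrt L]$,
\[
\E\Bigl|\sum_{0\le t<j}a_tb_j\,r_{t+1}\cdots r_j\Bigr|
\le(\Lambda-1)\|a\|\,\|b\|.
\]
\end{lemma}

\begin{proof}
The series converges absolutely. For a finite interval $I$ of integers,
write $\|a\|_I^2=\sum_{t\in I}\E[a_t^2]$. Let $I$ and $J$ be finite
intervals with $\max I<\min J$, and let $n$ be the number of integers
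strictly between them. The sum over $t\in I$ and $j\in J$ factors as
\[
S(I,J)=\Bigl(\sum_{t\in I}a_t\prod_{t<i\le\max I}r_i\Bigr)
\Bigl(\prod_{\max I<i<\min J}r_i\Bigr)
\Bigl(\sum_{j\in J}b_j\prod_{\min J\le i\le j}r_i\Bigr).
\]
In the last factor, the weights lie in $[0,1]$ and are nonincreasing in
$j$. By summation by parts, its absolute value is at most the largest
absolute sum of $b$ over an initial segment of $J$. By Doob's inequality,
this has $L^2$ norm at most $2\|b\|_J$. In the first factor, the weights
lie in $[0,1]$ and are nondecreasing in $t$. Its absolute value is thus at
most the largest absolute sum of $a$ over a final segment of $I$. Such a
sum is the total minus an initial sum, so the $L^2$ norm is at most
$3\|a\|_I$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:IJ}
\E|S(I,J)|\le6L^{n/2}\|a\|_I\|b\|_J .
\end{equation}

Let $p=\lceil\log H\rceil+1$, and cut the nonnegative integers into
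consecutive blocks of length $2^p$. If $t<j$ lie in the same block, exactly
one dyadic subinterval of that block has $t$ in its left half and $j$ in
its right half. There are $p$ possible lengths, and the dyadic intervals of
each length are disjoint. By \eqref{eq:IJ} and Cauchy--Schwarz, each length
contributes at most $6\|a\|\|b\|$.

Two blocks whose indices differ by $m\ge1$ have $n=(m-1)2^p$. Then
$L^{n/2}\le L^{(m-1)H}\le2^{-(m-1)}$, so all such pairs of blocks
contribute at most $6\cdot2^{-(m-1)}\|a\|\|b\|$. The total is at most
$6(p+2)\|a\|\|b\|=(\Lambda-1)\|a\|\|b\|$.
\end{proof}

The sign of the weights is essential. If the $r_i$ could be negative, they
could align all terms of the sum, and the constant would be of order $H$.
The weights are nonnegative in our application because the responses are
monotone.

\begin{proposition}[Conditioning]\label{prop:key}
For all bounded $h,h'$ and every $v\in V$:
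\begin{enumerate}[label=\textup{(\roman*)}]
\item $\E_v[(\theta_0^h-\theta_0^{h'})^2]\le4\|h-h'\|_v^2$, and hence
$\|\Phi h-\Phi h'\|_\infty\le2[h-h']$;
\item $\langle Ah-Ah',h-h'\rangle_v\ge\frac12\|h-h'\|_v^2$;
\item $\|Ah-Ah'\|_v\le\Lambda\|h-h'\|_v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Delta_t=\theta_t^h-\theta_t^{h'}$ and $d_t=D_t^{h-h'}$. Since each
$F_v$ is nondecreasing and $L$-Lipschitz, there are random slopes
$s_t\in[0,L]$ with $\Delta_t=s_t(\Delta_{t+1}-d_t)$. The sequence $\Delta$
is bounded, so
\begin{equation}\label{eq:series}
\Delta_t=-\sum_{j\ge t}s_t\cdots s_j\,d_j .
\end{equation}
Put $b_j=L^{j/2}d_j$ and $r_j=s_j/\sqrt L\in[0,\sqrt L]$. Then
$\|b\|=\|h-h'\|_v$.

(i) By \eqref{eq:series}, $\Delta_0=-\sum_{j\ge0}s_0r_1\cdots r_j\,b_j$.
The weights lie in $[0,1]$ and are nonincreasing. Thus
$|\Delta_0|\le\sup_m|\sum_{j\le m}b_j|$, and Doob's inequality gives (i).

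For the other two parts we need an identity. If $g$ is bounded, then
$D_t^g$ is $\mathcal F_{t+1}$-measurable and has mean zero given
$\mathcal F_t$. Hence \eqref{eq:markov} gives
\[
\E_v[\Delta_{t+1}D_t^g]
=\E_v\bigl[(\Phi h-\Phi h')(X_{t+1})D_t^g\bigr]
=\E_v\bigl[D_t^{\Phi h-\Phi h'}D_t^g\bigr].
\]
Summing over $t$ with weights $L^t$, we obtain
\begin{equation}\label{eq:identity}
\langle\Phi h-\Phi h',g\rangle_v=\E_v\sum_{t\ge0}L^t\Delta_{t+1}D_t^g .
\end{equation}

(ii) Since $s_t^2\le L$, on every path
\[
L^t\Delta_t^2-L^{t+1}\Delta_{t+1}^2\le L^{t+1}\bigl(d_t^2-2\Delta_{t+1}d_t\bigr).
\]
The left sides sum to $\Delta_0^2\ge0$. Take expectations and apply
\eqref{eq:identity} with $g=h-h'$. This gives
$2\langle\Phi h-\Phi h',h-h'\rangle_v\le\|h-h'\|_v^2$, which is (ii).

(iii) Take $g=\Phi h-\Phi h'$ and $a_t=L^{t/2}D_t^g$, so that
$\|a\|=\|g\|_v$. By \eqref{eq:identity} and \eqref{eq:series},
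\[
\|g\|_v^2=-\E_v\sum_{t<j}L^tD_t^g\,s_{t+1}\cdots s_j\,d_j
=-\E_v\sum_{t<j}a_tb_j\,r_{t+1}\cdots r_j .
\]
Lemma~\ref{lem:dyadic} yields $\|g\|_v\le(\Lambda-1)\|h-h'\|_v$. The
triangle inequality now gives (iii).
\end{proof}

\subsection{An Iteration with Few Steps}

Parts (ii) and (iii) of Proposition~\ref{prop:key} say that $A$ is strongly
monotone and Lipschitz. We can therefore apply the extragradient method.
To control values as well as martingales, set
\[
\tau:=\frac1{2\Lambda}\le\frac1{50},\qquad
\|h\|_*:=\|h\|_\infty+32[h].
\]
By \eqref{eq:compare},
\begin{equation}\label{eq:equiv}
\|h\|_\infty\le\|h\|_*\le33\sqrt H\,\|h\|_\infty .
\end{equation}

\begin{proposition}[One exact step]\label{prop:step}
For bounded $h$, let $g=h-\tau Ah$ and $h^+=h-\tau Ag$. Then
\[
\|g-x\|_\infty\le\|h-x\|_*,\qquad
\|h^+-x\|_*\le(1-\tau/8)\|h-x\|_* .
\]
\end{proposition}

\begin{proof}
Fix $v$. Expand the square, and use $Ax=0$ and
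Proposition~\ref{prop:key}(ii)--(iii):
\begin{align*}
\|h^+-x\|_v^2
&=\|h-x\|_v^2-2\tau\langle Ag,g-x\rangle_v
 +\tau^2\|Ag-Ah\|_v^2-\|g-h\|_v^2\\
&\le\|h-x\|_v^2-\tau\|g-x\|_v^2-\tfrac34\|g-h\|_v^2\\
&\le(1-\tau/2)\|h-x\|_v^2 .
\end{align*}
The last line uses $\|h-x\|_v^2\le2\|g-x\|_v^2+2\|g-h\|_v^2$. It follows
that
\begin{equation}\label{eq:semi}
[h^+-x]\le(1-\tau/4)[h-x].
\end{equation}
Part (iii) also gives $[g-x]\le\frac32[h-x]$.

Next, the definitions of $g$ and $h^+$ give
\begin{align*}
g-x&=(1-\tau)(h-x)+\tau(\Phi h-x),\\
h^+-x&=(1-\tau+\tau^2)(h-x)-\tau^2(\Phi h-x)+\tau(\Phi g-x).
\end{align*}
By part (i), $\|\Phi h-x\|_\infty\le2[h-x]$ and
$\|\Phi g-x\|_\infty\le3[h-x]$. The first identity proves the first claim.
The second gives
\[
\|h^+-x\|_\infty\le(1-\tau/2)\|h-x\|_\infty+4\tau[h-x].
\]
Add $32$ times \eqref{eq:semi}. Since
$4\tau+32(1-\tau/4)=32(1-\tau/8)$, the second claim follows.
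\end{proof}

\subsection{Multilevel Sampling}

The functions in this iteration are never stored. Each is represented by a
\emph{sampler}: a local algorithm $Y$ that, started at $v$, returns a
random number $Y(v)$, using fresh randomness at every call. Its \emph{mean}
is the function $v\mapsto\E[Y(v)]$. We write
\[
\err(Y):=\sup_v\|Y(v)-x(v)\|_2,
\]
and we let $\cost(Y)\ge1$ be a deterministic bound on the cost of one call.

The next lemma evaluates $A$ with an error that is small relative to the
current error. The number of calls does not depend on that error.

\begin{lemma}[Evaluating $A$]\label{lem:sample}
Let $Y_0=0,Y_1,\ldots,Y_m$ be samplers with $\err(Y_l)\le2^{m-l}\sigma$ for
$0\le l\le m$, and let $h$ be the mean of $Y_m$. For $\beta\in(0,1/2]$,
there are samplers $\widehat h$ and $\widehat A$ such that, for every $v$,
\[
\|\widehat h(v)-h(v)\|_2\le\beta\sigma,\qquad
\|\widehat A(v)-Ah(v)\|_2\le\beta\sigma .
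\]
Each has cost at most $(H/\beta)^C\sum_{l=0}^m8^{m-l}\cost(Y_l)$.
\end{lemma}

\begin{proof}
Let $N=\lceil(18H/\beta)^2\rceil$ and $T=\lceil H\ln(6H/\beta)\rceil$.
Let $\widehat h(v)$ be the average of $N$ calls to $Y_m(v)$. It has mean
$h(v)$ and variance at most $\sigma^2/N$, which proves the first bound.

To estimate $Ph(v)$, proceed as follows for each $l=1,\ldots,m$. Draw
$J\sim P(v,\cdot)$, compute $Y_l(J)-Y_{l-1}(J)$, and average $8^{m-l}N$
independent copies of this difference. Let $\widehat p(v)$ be the sum of
the $m$ averages. The means telescope, so $\E[\widehat p(v)]=Ph(v)$.
Comparing both terms of a difference with $x(J)$ shows that its $L^2$ norm
is at most $3\cdot2^{m-l}\sigma$. Therefore
\[
\operatorname{Var}(\widehat p(v))
\le\sum_{l=1}^m\frac{9\cdot4^{m-l}\sigma^2}{8^{m-l}N}\le\frac{18\sigma^2}N .
\]

Now sample a path $X_0=v,X_1,\ldots,X_T$. Using fresh calls, compute
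\[
\widehat\theta_T=Y_m(X_T),\qquad
\widehat\theta_t=F_{X_t}\bigl(\widehat\theta_{t+1}
-\widehat h(X_{t+1})+\widehat p(X_t)\bigr),\quad t=T-1,\ldots,0.
\]
For the analysis, extend the path to infinite length and compare with
\eqref{eq:path}. Conditionally on the path, each estimate
$\widehat h(X_{t+1})-\widehat p(X_t)$ of $D_t^h$ has $L^2$ error at most
$6\sigma/\sqrt N$. Since $\|h-x\|_\infty\le\sigma$,
Proposition~\ref{prop:key}(i), \eqref{eq:compare}, and the Markov property
give
\begin{equation}\label{eq:thetavar}
\|\theta_t^h-x(X_t)\|_2\le2\sqrt H\sigma,\qquad t\ge0.
\end{equation}
Thus $\|\widehat\theta_T-\theta_T^h\|_2\le3\sqrt H\sigma$. The responses
are $L$-Lipschitz, so
\[
\|\widehat\theta_0-\theta_0^h\|_2\le\frac{6H\sigma}{\sqrt N}+3\sqrt H L^T\sigma .
\]

Let $\widehat A(v)$ be $\widehat h(v)$ minus the average of $N$ independent
copies of $\widehat\theta_0$. By \eqref{eq:thetavar}, the average of the
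corresponding copies of $\theta_0^h$ is within $2\sqrt H\sigma/\sqrt N$ of
$\Phi h(v)$ in $L^2$. Consequently,
\[
\|\widehat A(v)-Ah(v)\|_2
\le\frac{(1+6H+2\sqrt H)\sigma}{\sqrt N}+3\sqrt HL^T\sigma
\le\frac{9H\sigma}{\sqrt N}+3H\exp(-T/H)\sigma\le\beta\sigma .
\]
The cost is at most $CTN^2\sum_l8^{m-l}\cost(Y_l)$.
\end{proof}

We now apply each exact step to the mean of the current sampler. Any bias
introduced at one level is then reduced by the later steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\beta=\tau/(1600H)$ and $R_j=33\sqrt H(1-\tau/16)^j$. We construct
samplers $Z_0,Z_1,\ldots$, with means $h_0,h_1,\ldots$, such that
\begin{equation}\label{eq:induction}
\|h_j-x\|_*\le R_j,\qquad \sup_v\operatorname{Var}(Z_j(v))\le R_j^2 .
\end{equation}
These bounds imply $\err(Z_j)\le2R_j$. By (A2) and \eqref{eq:equiv}, they
hold for $Z_0=0$.

Suppose that $Z_0,\ldots,Z_j$ have been constructed. Let $g$ and $h^+$ be
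obtained from $h=h_j$ as in Proposition~\ref{prop:step}. Since
$R_l\le2^{j-l}R_j$, Lemma~\ref{lem:sample} applies to $Z_0,\ldots,Z_j$ with
$\sigma=2R_j$. Let $\widehat h$ and $\widehat A$ be the resulting samplers,
and put
\[
Z':=\widehat h-\tau\widehat A .
\]
Then $\|Z'(v)-g(v)\|_2\le3\beta R_j$ for every $v$. The mean
$\widetilde g$ of $Z'$ therefore satisfies
$\|\widetilde g-g\|_\infty\le3\beta R_j$. Moreover,
Proposition~\ref{prop:step} gives $\err(Z')\le R_j+3\beta R_j\le2R_j$.

Lemma~\ref{lem:sample} thus applies again, with the same $\sigma$, to the
list $Z_0,\ldots,Z_j,Z'$. It gives a sampler $\widehat A'$ that estimates
$A\widetilde g$ with $L^2$ error at most $2\beta R_j$. Define
\[
Z_{j+1}:=\widehat h-\tau\widehat A' .
\]
By Proposition~\ref{prop:key}(i) and \eqref{eq:compare},
\[
\|A\widetilde g-Ag\|_\infty\le(1+2\sqrt H)\|\widetilde g-g\|_\infty
\le9\sqrt H\beta R_j .
\]
Hence, for every $v$,
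\[
\|Z_{j+1}(v)-h^+(v)\|_2\le2\beta R_j+\tau(2+9\sqrt H)\beta R_j
\le3\sqrt H\beta R_j .
\]
This bounds the standard deviation of $Z_{j+1}(v)$ by
$3\sqrt H\beta R_j\le R_{j+1}$. It also bounds
$\|h_{j+1}-h^+\|_\infty$. By \eqref{eq:equiv} and
Proposition~\ref{prop:step},
\[
\|h_{j+1}-x\|_*\le(1-\tau/8)R_j+99H\beta R_j\le(1-\tau/16)R_j=R_{j+1}.
\]
This proves \eqref{eq:induction} for $j+1$.

To bound the cost, let $Q_j=\sum_{l\le j}8^{j-l}\cost(Z_l)$. Since $H\ge2$,
we have $H/\beta\le H^C$. The first use of Lemma~\ref{lem:sample} gives
$\cost(Z')\le H^CQ_j$, and the second gives
$\cost(Z_{j+1})\le H^C(8Q_j+\cost(Z'))$. After enlarging $C$, we obtain
$Q_{j+1}=8Q_j+\cost(Z_{j+1})\le H^CQ_j$.

The algorithm returns $Z_n(i)$, where
$n=\lceil16\tau^{-1}\ln(66\sqrt H/\delta)\rceil$. Its error is at most
$2R_n\le\delta$. Since $n\le C\log H\cdot\log(H/\delta)$, its cost is at
most $H^{Cn}\le(H/\delta)^{C\log^2H}$.
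\end{proof}

A recursion of finite depth becomes a contraction when its layers are
rescaled.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $H=k+1$, $L=1-1/H$, and $c=L/\lambda$. Consider the vertex set
$V\times\{0,\ldots,k\}$. For $t\ge1$, the vertex $(i,t)$ moves to
$(j,t-1)$ with $j\sim P(i,\cdot)$, and has response
$z\mapsto c^tF_i(c^{1-t}z)$. The vertex $(i,0)$ is absorbing and has the
constant response $x_i^0$. All responses are nondecreasing and
$L$-Lipschitz. The equilibrium is $y(i,t)=c^tx_i^t$, which is bounded by
one. A query to this system can be answered with a bounded number of
queries to the original one.

Since $L^k\ge1/3$, we have $c^{-k}\le3\lambda^k$. Apply
Theorem~\ref{thm:main} at $(i,k)$ with accuracy $\delta/(3\lambda^k)$, and
multiply the output by $c^{-k}$. The error is at most $\delta$. The cost is
at most $(3(k+1)\lambda^k/\delta)^{C\log^2(k+1)}$, which has the stated
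form.
\end{proof}

\subsection{Risk Functionals of the Estimated Output}
\label{sec:risk}

Let $\mu$ be a probability distribution on $V$ from which the algorithm can
sample at unit cost, such as the uniform distribution on a finite network.
Let $\ell_i:\R\to[0,1]$ be $1$-Lipschitz loss functions, which it can also
evaluate at unit cost. The cross-sectional loss law is
\[
\eta:=\operatorname{Law}\bigl(\ell_I(x_I^\star)\bigr),\qquad I\sim\mu .
\]
Write $\mathcal W_1$ for the $1$-Wasserstein distance. The representation
of \citet{RU},
\[
\CVaR_\alpha(\nu)=\inf_{z\in\R}\Bigl\{z+\frac1{1-\alpha}\int(y-z)_+\,\nu(dy)\Bigr\},
\]
shows that $\CVaR_\alpha$ is $(1-\alpha)^{-1}$-Lipschitz in $\mathcal W_1$.

In the nonexpansive regime, assume that $w_i\le1$ and that the responses
are nondecreasing and $1$-Lipschitz with values in $[0,1]$. Let $x^{-,k}$
and $x^{+,k}$ be the iterates started from $0$ and from $(\sup f_i)_i$.
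By monotonicity, every equilibrium lies between them. Their mean distance
is
\[
\Gamma_k:=\E\bigl[x_I^{+,k}-x_I^{-,k}\bigr].
\]
The coalescence criteria of \citet{AW} bound this quantity on limiting
networks.

\begin{corollary}[Loss laws and risk]\label{cor:risk}
Let $\delta\in(0,1/2]$. A local algorithm with access to $\mu$ can return a
distribution $\widehat\eta$ with the following guarantees.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under \textup{(A1)--(A2)},
$\E[\mathcal W_1(\widehat\eta,\eta)]\le2\delta$, at cost at most
$(H/\delta)^{C\log^2H}$.
\item In the nonexpansive regime, for any $k\ge2$ and any equilibrium,
$\E[\mathcal W_1(\widehat\eta,\eta)]\le2\delta+\Gamma_k$, at cost at most
$(k/\delta)^{C\log^2k}$.
\end{enumerate}
The same error bounds, divided by $1-\alpha$, hold for
$\E|\CVaR_\alpha(\widehat\eta)-\CVaR_\alpha(\eta)|$.
\end{corollary}

\begin{proof}
Draw $M=\lceil\delta^{-2}\rceil$ independent vertices from $\mu$, estimate
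their states, and let $\widehat\eta$ be the empirical law of the estimated
losses. Let $\eta_M$ be the empirical law of their true losses. At each
point, the distribution functions of $\eta_M$ and $\eta$ differ by at most
$1/(2\sqrt M)$ in expectation. Integrating over $[0,1]$ gives
$\E[\mathcal W_1(\eta_M,\eta)]\le\delta/2$. Matching each estimated loss
with the true one, we obtain
\begin{equation}\label{eq:W1}
\E[\mathcal W_1(\widehat\eta,\eta)]\le\E|\widehat x_I-x_I^\star|+\delta/2 .
\end{equation}
For (i), use Theorem~\ref{thm:main}. For (ii), apply
Theorem~\ref{thm:depth} to $x^{-,k}$ and use
$\E|x_I^\star-x_I^{-,k}|\le\Gamma_k$.
\end{proof}

The same proof applies when each sampled vertex is the root of an
independent copy of a random network that satisfies the hypotheses almost
surely. It therefore covers the limiting risk values of \citet{AW} for
bounded states and Lipschitz losses. A branching limit needs to be
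generated only where it is queried, and its type space can be infinite.

\section{Unbalanced Networks and Lower Bounds}
\label{sec:further}

We first remove the bound on row sums, which Example~\ref{ex:EN} does not
satisfy in general. We then show that the cost is exponential when
responses amplify.

\subsection{Contraction in the Size-Weighted Mean}

\begin{theorem}[Column contraction]\label{thm:column}
Let $V$ be finite, $H\ge2$, and $L=1-1/H$. Assume:
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item \textbf{Bounded nonexpansive responses.} Every $f_i$ is
nondecreasing and $1$-Lipschitz, with values in $[0,1]$.
\item \textbf{Column contraction.} There is a positive probability vector
$\mu$ with $\sum_i\mu_iW_{ij}\le L\mu_j$ for every $j$.
\end{enumerate}
Then there is a unique equilibrium. For every $\delta\in(0,1/2]$, there is
a local algorithm whose outputs satisfy
\[
\sum_i\mu_i\,\E|\widehat x_i-x_i^\star|\le\delta,
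\]
and whose expected cost from any vertex is at most $(H/\delta)^{C\log^2H}$.
\end{theorem}

If we knew a positive vector $\varphi$ with $W\varphi\le L'\varphi$ for some
$L'<1$, dividing the states by $\varphi$ would give a contraction in the
supremum norm. We construct a vector that has this property at most
vertices and that can be estimated locally. We then make the estimates part
of the state, as in pseudo-marginal sampling \citep{AR}.

\begin{proof}
The update is an $L$-contraction in $L^1(\mu)$, which gives existence and
uniqueness. Set
\[
\kappa=\frac{\delta}{64H^3},\qquad
N=\Bigl\lceil\Bigl(\frac{4H}{\kappa\delta}\Bigr)^2\Bigr\rceil,\qquad
L'=1-\frac3{8H}.
\]

\noindent\textbf{Step 1: A scale that can be sampled.}
Consider a branching process with types in $V$. An individual of type $i$
has a Poisson number of children, with mean $w_i/\sqrt L$, and their types
are independent with law $P(i,\cdot)$. Mark each individual independently
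with probability $\kappa$. Let $\varphi_i\ge\kappa$ be the probability that
the process started from type $i$ contains a marked individual, and put
$c_i=(W\varphi)_i$. By Poisson thinning,
\begin{equation}\label{eq:phi}
1-\varphi_i=(1-\kappa)\exp(-c_i/\sqrt L).
\end{equation}

Let $B_i$ equal $1$ if some strict descendant of the initial individual is
marked, and $\kappa$ otherwise. Then $\E[B_i]=\varphi_i$. To sample $B_i$,
reveal descendants one at a time, and stop at the first mark or when none
are left. The children of an individual can be generated one by one, as
the arrivals of a Poisson process. Each revealed individual is marked with
probability $\kappa$, so the expected cost is at most $C/\kappa$.

Equation \eqref{eq:phi} gives $\varphi_i\le\kappa+c_i/\sqrt L$. By (C2),
$\sum_i\mu_i\varphi_i\le\kappa+\sqrt L\sum_i\mu_i\varphi_i$. Since
$\sqrt L\le1-1/(2H)$, it follows that $\sum_i\mu_i\varphi_i\le2H\kappa$.
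Call $i$ \emph{good} if $\varphi_i\le1/(8H)$. By Markov's inequality, the
other vertices have $\mu$-mass at most $16H^2\kappa$. At a good vertex,
\eqref{eq:phi} gives
\begin{equation}\label{eq:good}
c_i\le-\sqrt L\,\ln(1-\varphi_i)\le\frac{\sqrt L\,\varphi_i}{1-\varphi_i}
\le\frac{1-1/(2H)}{1-1/(8H)}\,\varphi_i\le L'\varphi_i .
\end{equation}

\noindent\textbf{Step 2: An auxiliary contraction.}
A \emph{label} for $i$ is a random pair $(S,K)$, generated as follows.
Let $S$ be the average of $N$ independent copies of $B_i$. Let $U$ be $w_i$
times the average of $N$ independent copies of $B_J$, each with a fresh
$J\sim P(i,\cdot)$. Put $K=\min\{U,L'S\}$. Then $S\in[\kappa,1]$,
$\E[S]=\varphi_i$, and $\E[U]=c_i$. Write $\nu_i$ for the law of the label.
At a good vertex, $c_i=\min\{c_i,L'\varphi_i\}$ by \eqref{eq:good}, so
\begin{equation}\label{eq:label}
\E|K-c_i|\le\E|U-c_i|+\E|S-\varphi_i|\le\frac{w_i+1}{2\sqrt N}.
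\end{equation}

The vertices of the auxiliary system are the triples $(i,S,K)$. To sample
a neighbor, draw $j\sim P(i,\cdot)$ and a label $(S',K')\sim\nu_j$. Accept
$(j,S',K')$ with probability $S'$, and otherwise repeat both draws. The
resulting kernel is
\[
\widetilde P\bigl((i,S,K),(j,S',K')\bigr)
=\frac{P_{ij}\,S'\,\nu_j(S',K')}{(P\varphi)_i}.
\]
Each trial has expected cost at most $CN/\kappa$ and succeeds with
probability at least $\kappa$. One draw from $\widetilde P$ thus has
expected cost at most $CN/\kappa^2$.

Give $(i,S,K)$ the response
\[
z\longmapsto\frac\kappa S\,f_i\Bigl(\frac{Kz}\kappa+\epsilon_i\Bigr).
\]
It is nondecreasing, takes values in $[0,1]$, and has Lipschitz constant at
most $K/S\le L'$. The auxiliary system therefore has a unique equilibrium
$y$, with values in $[0,1]$. It satisfies (A1)--(A2) with $8H/3$ in place
of $H$.

\smallskip
\noindent\textbf{Step 3: Comparison with the original system.}
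For a random label $(S,K)\sim\nu_i$, let
\[
\widetilde x_i=\frac S\kappa\,y(i,S,K)\in[0,1],\qquad
\bar x_i=\E[\widetilde x_i],\qquad
z_i=\frac{(P\bar x)_i}{(P\varphi)_i}\in[0,1/\kappa].
\]
The formula for $\widetilde P$ gives $\widetilde Py(i,S,K)=\kappa z_i$.
Hence $\widetilde x_i=f_i(Kz_i+\epsilon_i)$, while $c_iz_i=(W\bar x)_i$.
It follows that
\[
\zeta_i:=\E\bigl|\widetilde x_i-f_i\bigl((W\bar x)_i+\epsilon_i\bigr)\bigr|
\le\min\bigl\{1,\ \kappa^{-1}\E|K-c_i|\bigr\}.
\]
Summing (C2) over $j$ gives $\sum_i\mu_iw_i\le1$. Use \eqref{eq:label} at
good vertices and $\zeta_i\le1$ at the others:
\[
\sum_i\mu_i\zeta_i\le\frac1{\kappa\sqrt N}+16H^2\kappa\le\frac\delta{2H}.
\]
Finally, since $f_i$ is $1$-Lipschitz,
\[
\E|\widetilde x_i-x_i^\star|\le\zeta_i+\sum_jW_{ij}\,\E|\widetilde x_j-x_j^\star| .
\]
Averaging under $\mu$ and using (C2) gives
$\sum_i\mu_i\E|\widetilde x_i-x_i^\star|\le H\sum_i\mu_i\zeta_i\le\delta/2$.

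The algorithm draws a label for $i$, estimates $y(i,S,K)$ with accuracy
$\kappa\delta/2$ by Theorem~\ref{thm:main}, and multiplies the result by
$S/\kappa$. This adds at most $\delta/2$ to the error. Both $N$ and
$1/\kappa$ are at most $(H/\delta)^C$, so the expected cost has the stated
form.
\end{proof}

\subsection{Eisenberg--Noe Clearing without Balance}

In Example~\ref{ex:EN}, a query reads the balance-sheet totals of one bank,
or draws one of its debtors in proportion to the amount owed. We also allow
a bank to be drawn in proportion to its total liabilities.

\begin{corollary}[Clearing risk]\label{cor:EN}
In Example~\ref{ex:EN}, let $\eta$ be the law of the unpaid fraction
$1-x_I^\star$, where $I\sim\mu$. For $\delta\in(0,1/2]$, a local algorithm
with access to $\mu$ returns $\widehat\eta$ with
$\E[\mathcal W_1(\widehat\eta,\eta)]\le2\delta$ in each of the following
cases.
\begin{enumerate}[label=\textup{(\roman*)}]
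\item If $\bar p_{i0}\ge\bar p_i/H$ for all $i$, with $H\ge2$, the expected
cost is at most $(H/\delta)^{C\log^2H}$.
\item If $e_i\ge\gamma\bar p_i$ for all $i$, with $\gamma\in(0,1]$, the
expected cost is at most $\exp\bigl(C\log^3(1/(\gamma\delta))\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Case (i) follows from \eqref{eq:ENcolumn}, Theorem~\ref{thm:column}, and
\eqref{eq:W1}.

In case (ii), let $H=2/(\gamma\delta)$, $L=1-1/H$, and $t=\delta/2$, so
that $t\gamma=1-L$. Replace $W$ by $LW$. The modified system satisfies
(C1)--(C2), and its iterates converge to its equilibrium $x'$ from any
starting vector. The modified update does not increase $x^\star$, so
$x'\le x^\star$. Let $y=(1-t)x^\star$. Since
$Wx^\star\ge x^\star-\epsilon$, we have, coordinatewise,
\[
\epsilon+LWy\ge Ly+\bigl(1-L(1-t)\bigr)\epsilon\ge y-(1-L)+t\gamma=y .
\]
As $y\le1$, the modified update does not decrease $y$, so $x'\ge y$.
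Thus $\|x'-x^\star\|_\infty\le\delta/2$. Apply Theorem~\ref{thm:column} to
$x'$ and use \eqref{eq:W1}.
\end{proof}

The mean of $\eta$ is the total shortfall divided by total liabilities.
This ratio and the CVaR of $\eta$ can therefore be estimated at a cost that
does not depend on the number of banks, their degrees, or their relative
sizes.

\subsection{Amplification Forces Exponential Cost}

The factor $\lambda^k$ in Theorem~\ref{thm:depth} cannot be removed. The
argument hides one informative leaf in a tree, as in the lower bound of
\citet{KMN}.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $1<\lambda\le2$ and $k\ge2$. Suppose that a local algorithm estimates
$x_i^k$ within $1/3$, with probability at least $2/3$, on every network
satisfying \textup{(B1)--(B2)}. Then its worst-case number of queries is at
least $\lambda^{(k-1)/3}/6$. This holds even for finite trees with
out-degrees at most two on which $x^k$ is the unique equilibrium.
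\end{proposition}

\begin{proof}
Let $q=\lceil1/\log\lambda\rceil$ and $m=\lfloor(k-1)/(q+1)\rfloor$. Take
zero shocks and $x^0=0$. Consider a vertex that gives weight $1/2$ to each
of two inputs and has response $\min\{1/2,z_+\}$. Pass its state through a
chain of $q$ vertices with unit weights and response
$\min\{1,2^{1/q}z_+\}$. All these responses are $\lambda$-Lipschitz. On
inputs in $\{0,1\}$, the $q+1$ vertices compute the logical OR.

Arrange such gates in a complete binary tree of height $m$, and give each
of the $2^m$ leaves a constant response in $\{0,1\}$. The iteration reaches
the unique equilibrium after $1+m(q+1)\le k$ steps. The state of the root
is then the OR of the leaves.

Compare the network in which all leaves are $0$ with the network in which
one uniformly chosen leaf is $1$. Run an algorithm that makes at most $Q$
queries on both, with the same randomness. The runs agree unless the first
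one evaluates the chosen leaf, which has probability at most $Q2^{-m}$.
The output is below $1/2$ with probability at least $2/3$ in the first run,
and at most $1/3$ in the second. Hence $Q\ge2^m/3$. Finally,
$q+1\le3/\log\lambda$, so $2^m\ge\lambda^{(k-1)/3}/2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In a monotone network with bounded states and no amplification, equilibrium
and risk can be estimated without reading the neighborhood that determines
them. The cost is quasi-polynomial in the inverse accuracy and in the
contraction horizon or recursion depth, and it is independent of the
network's size and degrees. The same holds for size-weighted clearing risk
in unbalanced payment systems with uniformly positive outside liabilities
or cash. Any fixed amount of amplification makes the worst-case cost
exponential in the depth.

These are complexity bounds. The constants are large, and we do not claim
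that the algorithm as written is faster than a full solution on networks of
the sizes used in practice. The main open question is whether the cost can
be made polynomial in both $H$ and $1/\delta$. One factor $\log H$ in our
exponent comes from Lemma~\ref{lem:dyadic}, and the other comes from the
polynomially many calls that each level makes to the previous one. It is
also open whether similar bounds hold for nonmonotone responses, such as
those in games with strategic substitutes. The energy estimate in
Proposition~\ref{prop:key}(ii) remains valid there, but
Lemma~\ref{lem:dyadic} no longer applies.

\end{document}
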